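\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\title[Maronna's M-estimator for signals in elliptical noise]{A short proof of the random matrix equivalent of Maronna's M-estimator for signals in elliptical noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\asto}{\overset{\rm a.s.}{\longrightarrow}}

\begin{document}

\begin{abstract}
This article concerns Maronna's scatter estimator $\hat C_N$ built on $n$ observations $y_i=A_Ns_i+\sqrt{\tau_i}w_i\in\mathbb C^N$, each the sum of a Gaussian signal of arbitrary rank and an elliptical noise. Kammoun and Alouini showed that, for $N$ and $n$ large and comparable, $\hat C_N$ is close in spectral norm to an explicit weighted sample covariance matrix $\hat S_N$. We give a short and self-contained proof, which traps $\hat C_N$ between $(1-\varepsilon)\hat S_N$ and $(1+\varepsilon)\hat S_N$ by monotonicity. Bounded and unbounded $\tau_i$ are treated at once, and the tail condition of the original theorem turns out to be unnecessary.
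\end{abstract}

\maketitle

\section{Introduction}

A few impulsive observations are enough to ruin a sample covariance matrix. The M-estimators of Maronna \cite{maronna} avoid this by giving each observation a weight that decreases with its Mahalanobis norm. Since this norm is computed from the estimator itself, every weight depends on the whole sample, and the usual tools of random matrix theory do not apply directly when the dimension $N$ is comparable to the sample size $n$.

For elliptical observations, Couillet, Pascal and Silverstein \cite{cps} overcame this obstacle by showing that the weights can asymptotically be replaced by functions of the radial variables $\tau_i$ alone. Kammoun and Alouini \cite{ka} extended the result to observations that also contain a Gaussian signal of high rank. Related works deal with outliers \cite{mcm}, Tyler's estimator \cite{zcs}, regularized estimators \cite{lc}, and non-asymptotic bounds for identically distributed concentrated samples \cite{rkn}. These do not cover the model of \cite{ka}, for which we know of no other proof.

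That proof is long. It bounds both the random weights and their deterministic counterparts by means of an auxiliary integral equation, and then settles the case of bounded $\tau_i$. In the general case it introduces a truncated system of equations, controls the truncation error through a condition linking the tail of the $\tau_i$ to the weight function, and finally compares the truncated system with the full one. It also imports a deterministic equivalent from \cite{wagner} and a smallest eigenvalue theorem from the companion paper \cite{ka2}.

The proof given here works on the matrix equation itself. Its main point is that the observations with moderate $\tau_i$ are numerous enough to make this equation stable on their own. The other observations contribute terms of the favorable sign, which can be dropped. No truncated system, tail condition or a priori bound on the random weights is then needed, and the existence of the estimator comes out of the same argument. The two imported theorems are replaced by short direct arguments. From random matrix theory we quote only the bound on the norm of a Gaussian matrix and a moment bound for Gaussian quadratic forms. The origin of each classical technique is indicated where it is used.

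{\it Notations:} The norm $\|\cdot\|$ is Euclidean on vectors and spectral on matrices, and $^*$ is the conjugate transpose. For Hermitian matrices, $X\preceq Y$ (resp.\ $X\prec Y$) means that $Y-X$ is positive semidefinite (resp.\ definite). ``Increasing'' is meant strictly. Limits are taken as $n\to\infty$, and every $o(\cdot)$ and $O(\cdot)$ is uniform in the indices $i,j,k$.

\section{Assumptions and Main results}

The observations are
$$
y_i=A_Ns_i+\sqrt{\tau_i}\,w_i\in\mathbb C^N,\qquad i=1,\dots,n,
$$
with $A_N\in\mathbb C^{N\times K}$ deterministic and $\tau_i\ge0$. Put $c_N=N/n$, $B_N=A_NA_N^*$ and $R_i=B_N+\tau_iI_N$, and let $\nu_n$ be the empirical distribution of $\tau_1,\dots,\tau_n$. Maronna's estimator $\hat C_N$ is the solution $Z\succ0$ of
\begin{equation}\label{eq:Z}
Z=F(Z),\qquad F(Z)=\frac1n\sum_{i=1}^n u\Big(\frac1N y_i^*Z^{-1}y_i\Big)y_iy_i^*.
\end{equation}

\begin{assumption}\label{a:regime}
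There are constants $c_\pm$ with $0<c_-<c_N<c_+<1$ for all large $n$.
\end{assumption}

\begin{assumption}\label{a:u}
The function $u:[0,\infty)\to[0,\infty)$ is continuous and non-increasing, and $\phi(x)=xu(x)$ is increasing with limit $\phi_\infty\in(1,1/c_+)$. (In particular $u>0$.)
\end{assumption}

\begin{assumption}\label{a:tau}
Almost surely, there exist $0<m<M<\infty$ such that
$$
\liminf_n\nu_n([m,M])>\frac1{\phi_\infty}>\limsup_n\nu_n((M,\infty)).
$$
\end{assumption}

\begin{assumption}\label{a:stat}
Each $s_i$ has law $\mathcal{CN}(0,I_K)$ and each $w_i$ is uniform on the sphere of radius $\sqrt N$ of $\mathbb C^N$. These vectors are independent of one another and of the family $(\tau_i)$. Moreover $b=\sup_N\|B_N\|<\infty$.
\end{assumption}

Following \cite{cps}, let $g(x)=x/(1-c_N\phi(x))$, which is an increasing bijection of $[0,\infty)$, and set $v=u\circ g^{-1}$ and $\psi(x)=xv(x)$.

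\begin{theorem}[Uniqueness]\label{th:unique}
Under Assumptions \ref{a:regime} to \ref{a:stat}, almost surely for all large $n$, equation \eqref{eq:Z} has exactly one solution $\hat C_N\succ0$, and the iterates of $F$ converge to it from every $Z^{(0)}\succ0$.
\end{theorem}

\begin{theorem}[Asymptotic behavior]\label{th:main}
Under Assumptions \ref{a:regime} to \ref{a:stat}, almost surely for all large $n$, the system
\begin{equation}\label{eq:delta}
\delta_i=\frac1N\tr R_i\bigg(\frac1n\sum_{j=1}^n\frac{v(\delta_j)R_j}{1+c_N\psi(\delta_j)}\bigg)^{-1},\qquad i=1,\dots,n,
\end{equation}
has exactly one solution in $[0,\infty)^n$, and $\delta_i>0$ whenever $R_i\neq0$. Furthermore,
$$
\|\hat C_N-\hat S_N\|\asto0,\qquad\text{where}\quad\hat S_N=\frac1n\sum_{i=1}^nv(\delta_i)y_iy_i^*.
$$
\end{theorem}

\begin{remark}
These statements contain Theorems 2.1 and 2.2 of \cite{ka}. (The inverse in \eqref{eq:delta} is missing from the statement there, but is present in the proof.) Indeed, \cite{ka} assumes that $\nu_n$ converges weakly to a law $\nu$ with $\nu([0,m_0))<1-1/\phi_\infty$ for some $m_0>0$. For large $M$ we then have $\nu((m_0/2,M))>1/\phi_\infty>\nu([M,\infty))$, and the Portmanteau theorem gives Assumption \ref{a:tau} with $m=m_0/2$.

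We do not use the remaining hypotheses of \cite{ka}, namely that $\nu$ has unit mean, that $\phi$ is $C^1$ with $\phi'>0$, that $\liminf\frac1N\tr B_N>0$ (which makes every $R_i$ nonzero), and that
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}\frac{\limsup_n\nu_n((t,\infty))}{\phi(\alpha t)-\phi(\beta t)}=0\qquad\text{for all }\alpha>\beta>0.
\end{equation}
The last one is a real restriction: for $\phi(x)=\phi_\infty(1-e^{-x})$ it excludes exponentially distributed $\tau_i$. Taking $A_N=0$, we also recover \cite[Theorem 2]{cps} for spherical samples, without \eqref{eq:tail}.
\end{remark}

\section{Proofs}

\subsection{Heuristic Analysis}

This subsection only explains the plan. The system \eqref{eq:delta} is designed so that $\frac1Ny_i^*\hat S_N^{-1}y_i\approx g^{-1}(\delta_i)$, which means that $F(\hat S_N)\approx\hat S_N$. This is a statement about $\hat S_N$ alone, whose summands are independent given the $\tau_i$.

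To pass from an approximate fixed point to the true one, take $t>1$. Since $\phi$ increases, $tF(\hat S_N)-F(t\hat S_N)$ is a combination of the $y_iy_i^*$ with positive coefficients. The terms with large $\tau_i$ may be tiny, because $\phi$ is nearly flat at infinity, but we do not need them. The indices with $\tau_i\in[m,M]$ number more than $n/\phi_\infty$, which exceeds $N$ by a fixed factor, so their terms already add up to at least a constant multiple of $I_N$. This margin absorbs the error $F(\hat S_N)-\hat S_N$ and gives $F(t\hat S_N)\preceq t\hat S_N$. The inequality is reversed for $t<1$, and the fixed point of the order preserving map $F$ is caught in between.

\subsection{Rigorous Proofs}

By independence and Fubini's theorem, we may treat the $\tau_i$ as deterministic numbers satisfying Assumption \ref{a:tau}. Constants may depend on this realization, but not on $n$, which is always taken large enough. Let
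$$
G=\{i:\ m\le\tau_i\le M\},\qquad\theta=c_+\phi_\infty<1,
$$
and fix $p>1/\phi_\infty>p'>0$ such that $|G|\ge pn+1$ and $\nu_n((M,\infty))\le p'$. Note that $p>c_+$.

\subsubsection{Preliminary Results}\leavevmode

\medskip\noindent{\bf Functions derived from $u$.}
Put $f=v/(1+c_N\psi)$. If $d=g^{-1}(x)$, then $d=x(1-c_N\phi(d))$, and hence
\begin{equation}\label{eq:func}
\begin{gathered}
(1-\theta)x\le d\le x,\qquad \psi(x)=\frac{\phi(d)}{1-c_N\phi(d)}\le\frac{\phi_\infty}{1-\theta},\\
f(x)=u(d)\big(1-c_N\phi(d)\big),\qquad xf(x)=\phi(d).
\end{gathered}
\end{equation}
Thus $f$, like $u$, is continuous, positive and non-increasing, and $xf(x)$ is increasing.

\medskip\noindent{\bf Useful results.}
The first lemma serves for both \eqref{eq:Z} and \eqref{eq:delta}. It is a matrix form of the argument of Yates \cite{yates}. Such monotonicity arguments are classical for M-estimators of scatter, see \cite{maronna,kt,dps}.

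\begin{lemma}\label{lem:order}
Let $h:[0,\infty)\to(0,\infty)$ be continuous and non-increasing, with $xh(x)$ increasing. Let $W_1,\dots,W_n\succeq0$ satisfy $\sum_iW_i\succ0$, and for $Z\succ0$ put $\Phi(Z)=\frac1n\sum_ih(\frac1N\tr W_iZ^{-1})W_i$.
\begin{enumerate}[i)]
\item For $t>0$, $t\ne1$, the function $\Delta_t(x)=th(x)-h(x/t)$ is nonzero and has the sign of $t-1$ on all of $[0,\infty)$, and
\begin{equation}\label{eq:gap}
t\Phi(Z)-\Phi(tZ)=\frac1n\sum_{i=1}^n\Delta_t\Big(\frac1N\tr W_iZ^{-1}\Big)W_i.
\end{equation}
\item $\Phi$ has at most one fixed point.
\item If $0\prec Z_-\preceq Z_+$, $Z_-\preceq\Phi(Z_-)$ and $\Phi(Z_+)\preceq Z_+$, then $\Phi$ has a fixed point $Z_\star$ with $Z_-\preceq Z_\star\preceq Z_+$, and the iterates of every $Z\succ0$ converge to $Z_\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\Phi$ is continuous, takes positive definite values and preserves the order $\preceq$.

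i) We have $\Delta_t(0)=(t-1)h(0)$, and $\Delta_t(x)=\frac tx\big(xh(x)-\frac xth(\frac xt)\big)$ for $x>0$. Identity \eqref{eq:gap} follows from the definitions.

ii) Two distinct fixed points can be labeled $Z,Z'$ so that the least $t$ with $Z'\preceq tZ$ exceeds $1$. Then i) gives $Z'=\Phi(Z')\preceq\Phi(tZ)\prec t\Phi(Z)=tZ$, so $t$ is not minimal.

iii) The iterates of $Z_-$ are non-decreasing and stay below $Z_+$, so they converge to a fixed point $Z_\star$. Given $Z\succ0$, pick $t>1$ with $Z_\star/t\preceq Z\preceq tZ_\star$. By i), the iterates of $Z_\star/t$ are non-decreasing and stay below $Z_\star$, while those of $tZ_\star$ are non-increasing and stay above $Z_\star$. Both sequences converge to fixed points, hence to $Z_\star$ by ii), and they enclose the iterates of $Z$.
\end{proof}

Next, a single trace identity gives both the existence of the $\delta_i$ and their order of magnitude.

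\begin{lemma}\label{lem:delta}
The system \eqref{eq:delta} has exactly one solution $\delta\in[0,\infty)^n$, and $\delta_i>0$ if $R_i\ne0$. There are constants $C,\mu>0$ such that the weights $v_i=v(\delta_i)$ satisfy
\begin{equation}\label{eq:weights}
v_i(1+\tau_i)\le C\quad\text{for all }i,\qquad v_i\tau_i\ge\mu\quad\text{for }i\in G.
\end{equation}
\end{lemma}

\begin{proof}
For $x\in[0,\infty)^n$ let
$$
T(x)=\Big(\frac1n\sum_jf(x_j)R_j\Big)^{-1},\qquad H_i(x)=\frac1N\tr R_iT(x),\qquad\gamma(x)=\frac1N\tr T(x).
$$
The system reads $x=H(x)$, and $H_i>0$ if $R_i\neq0$. A solution $x$ is determined by $T(x)^{-1}$, which is a fixed point of the map $\Phi$ with $h=f$ and $W_i=R_i$. Uniqueness therefore follows from Lemma \ref{lem:order}.

The map $H$ is continuous and non-decreasing in each coordinate, and
\begin{equation}\label{eq:trace}
\tau_i\gamma(x)\le H_i(x)\le(b+\tau_i)\gamma(x),\qquad\frac1n\sum_if(x_i)H_i(x)=1.
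\end{equation}
The sequence $x^0=0$, $x^{k+1}=H(x^k)$ is thus non-decreasing. For $k\ge1$, \eqref{eq:func} and \eqref{eq:trace} give
$$
1=\frac1n\sum_if(x_i^k)x_i^{k+1}\ge\frac1n\sum_{i\in G}f(x_i^k)x_i^k\ge p\,\phi\big((1-\theta)m\gamma(x^{k-1})\big).
$$
As $1/p<\phi_\infty$, we get $\gamma(x^{k-1})\le\gamma_+:=\phi^{-1}(1/p)/((1-\theta)m)$. By \eqref{eq:trace} the sequence is bounded, so it converges to a solution $\delta$ with $\gamma(\delta)\le\gamma_+$. In the other direction,
$$
1=\frac1n\sum_if(\delta_i)\delta_i\le\phi\big((b+M)\gamma(\delta)\big)+p'\phi_\infty,
$$
so that $\gamma(\delta)\ge\gamma_-:=\phi^{-1}(1-p'\phi_\infty)/(b+M)>0$.

Consequently $v_i\le u(0)$ and $v_i\tau_i\le\psi(\delta_i)/\gamma_-\le\phi_\infty/((1-\theta)\gamma_-)$ for all $i$, while $v_i\tau_i\ge m\,u(\delta_i)\ge m\,u((b+M)\gamma_+)$ for $i\in G$.
\end{proof}

We now absorb the weights into the observations. Let
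\begin{equation}\label{eq:z}
z_i=\sqrt{v_i}\,y_i,\qquad\Omega_i=v_iR_i,\qquad Q=\hat S_N^{-1},\qquad Q_i=\Big(\hat S_N-\frac1nz_iz_i^*\Big)^{-1},
\end{equation}
so that $\hat S_N=\frac1n\sum_iz_iz_i^*$. The $z_i$ are independent, and by \eqref{eq:weights} their covariances $\Omega_i$ are uniformly bounded, however large the $\tau_i$ are.

Fix an orthonormal eigenbasis of $B_N$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Let $\mathcal M$ be the set of matrices that are diagonal in this basis and whose diagonal is a monotone sequence in $[0,1]$. Lemmas \ref{lem:eig} and \ref{lem:quad} of the Appendix show that, for some constants $L,\sigma>0$, almost surely for all large $n$,
\begin{equation}\label{eq:eig}
\|\hat S_N\|\le L^2,\qquad\frac1n\sum_{i\in G\setminus\{j\}}z_iz_i^*\succeq\sigma^2I_N\quad(j=1,\dots,n),
\end{equation}
and that, almost surely,
\begin{equation}\label{eq:quad}
\sup_{X\in\mathcal M}\max_i\frac1n\big|z_i^*XQ_iz_i-\tr XQ\Omega_i\big|\to0.
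\end{equation}
Note that \eqref{eq:eig} implies $\|z_i\|^2\le L^2n$ and $0\prec Q\preceq Q_i\preceq\sigma^{-2}I_N$. We fix an outcome for which \eqref{eq:eig} and \eqref{eq:quad} hold. The rest of this section is deterministic.

The next result takes the place of the deterministic equivalent of \cite{wagner}. Its proof combines the leave-one-out identity of \cite{sb} with a contraction in relative error, in the spirit of \cite{cps,lc}.

\begin{proposition}\label{prop:e}
Let $\hat e_i=\frac1nz_i^*Q_iz_i$ and $e_i=c_N\psi(\delta_i)$. Then $\max_i|\hat e_i-e_i|\to0$.
\end{proposition}

\begin{proof}
Put
$$
T=\Big(\frac1n\sum_i\frac{\Omega_i}{1+e_i}\Big)^{-1},\qquad\hat T=\Big(\frac1n\sum_i\frac{\Omega_i}{1+\hat e_i}\Big)^{-1}.
$$
Multiplying the $j$-th equation of \eqref{eq:delta} by $c_Nv_j$ gives $e_j=\frac1n\tr\Omega_jT$. We first show that $\hat e$ nearly satisfies the same equations. From $Q\hat S_N=I_N$, the Sherman--Morrison formula $Qz_i=Q_iz_i/(1+\hat e_i)$ and \eqref{eq:quad}, we obtain, uniformly in $X\in\mathcal M$,
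\begin{equation}\label{eq:loo}
\frac1n\tr X=\frac1{n^2}\sum_i\frac{z_i^*XQ_iz_i}{1+\hat e_i}=\frac1n\tr XQ\hat T^{-1}+o(1).
\end{equation}
Since $\hat e_i\le L^2/\sigma^2$ and $\Omega_i\succeq\mu I_N$ for $i\in G$, we have $\|\hat T\|=O(1)$. Moreover $\hat T^{-1}=\alpha B_N+\beta I_N$ for some $\alpha,\beta>0$, so $\hat T\Omega_j$ is diagonal, with entries $v_j(\lambda_k+\tau_j)/(\alpha\lambda_k+\beta)$ that are monotone in $k$. It is therefore a bounded multiple of an element of $\mathcal M$. Using \eqref{eq:loo} with $X=\hat T\Omega_j$, and then \eqref{eq:quad} with $X=I_N$, we find
\begin{equation}\label{eq:approx}
\frac1n\tr\Omega_j\hat T=\frac1n\tr\Omega_jQ+o(1)=\hat e_j+o(1).
\end{equation}

Now let $\eta=\max_i|\hat e_i-e_i|/(1+e_i)$. Every ratio $(1+\hat e_i)/(1+e_i)$ lies in $[1-\eta,1+\eta]$, so $(1-\eta)T\preceq\hat T\preceq(1+\eta)T$, the left inequality being trivial if $\eta\ge1$. Hence \eqref{eq:approx} gives $|\hat e_j-e_j|\le\eta e_j+o(1)$. By \eqref{eq:func}, $e_j/(1+e_j)=c_N\phi(g^{-1}(\delta_j))\le\theta$. Dividing by $1+e_j$ and maximizing over $j$ yields $\eta\le\theta\eta+o(1)$. Thus $\eta\to0$, which suffices because the $e_j$ are bounded.
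\end{proof}

\subsubsection{Proof of the Main Theorems}\leavevmode

\medskip
The assertions on $\delta$ were proved in Lemma \ref{lem:delta}. What remains of Theorems \ref{th:unique} and \ref{th:main} is proved simultaneously. By \eqref{eq:eig}, Lemma \ref{lem:order} applies to $\Phi=F$, with $h=u$ and $W_i=y_iy_i^*$.

\medskip\noindent{\bf Step 1: $\hat S_N$ is an approximate fixed point.}
Let $\hat d_i=\frac1Ny_i^*Qy_i$ and $d_i=g^{-1}(\delta_i)$, so that $v_i=u(d_i)$. The Sherman--Morrison formula and \eqref{eq:func} give
\begin{equation}\label{eq:d}
c_Nv_i\hat d_i=\frac{\hat e_i}{1+\hat e_i},\qquad c_Nv_id_i=\frac{e_i}{1+e_i}.
\end{equation}
By Proposition \ref{prop:e}, $u(d_i)|\hat d_i-d_i|=o(1)$. This implies $u(\hat d_i)/u(d_i)=1+o(1)$, as we check in two cases.
\begin{itemize}
\item If $d_i\le1$, then $|\hat d_i-d_i|\le o(1)/u(1)$, and $\log u$ is uniformly continuous on $[0,2]$.
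\item If $d_i>1$, then $|\hat d_i/d_i-1|\le o(1)/\phi(1)$, and $u(\hat d_i)/u(d_i)$ lies between $1$ and $d_i/\hat d_i$ by the monotonicity of $u$ and $\phi$.
\end{itemize}
Since $F(\hat S_N)=\frac1n\sum_iu(\hat d_i)y_iy_i^*$, it follows that
\begin{equation}\label{eq:residual}
\|F(\hat S_N)-\hat S_N\|\le\max_i\bigg|\frac{u(\hat d_i)}{u(d_i)}-1\bigg|\,\|\hat S_N\|\to0.
\end{equation}

\medskip\noindent{\bf Step 2: Trapping the fixed point.}
Fix $\varepsilon\in(0,1)$ and let $t_\pm=1\pm\varepsilon$. For $i\in G$, \eqref{eq:d} and \eqref{eq:weights} give $\hat d_i\le1/(c_Nv_i)\le M/(c_-\mu)$. The two functions $\pm\Delta_{t_\pm}$ are continuous, positive and independent of $n$, so they are at least some constant $\kappa>0$ on $[0,M/(c_-\mu)]$. Dropping the indices outside $G$ in \eqref{eq:gap}, and using $v_i\le u(0)$ and \eqref{eq:eig}, we obtain
$$
\pm\big(t_\pm F(\hat S_N)-F(t_\pm\hat S_N)\big)\succeq\frac\kappa n\sum_{i\in G}y_iy_i^*\succeq\frac{\kappa\sigma^2}{u(0)}I_N.
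$$
Together with \eqref{eq:residual}, this shows that for all large $n$,
$$
t_-\hat S_N\preceq F(t_-\hat S_N)\qquad\text{and}\qquad F(t_+\hat S_N)\preceq t_+\hat S_N.
$$
By Lemma \ref{lem:order}, $F$ has exactly one fixed point $\hat C_N$, all sequences of iterates converge to it, and
$$
(1-\varepsilon)\hat S_N\preceq\hat C_N\preceq(1+\varepsilon)\hat S_N.
$$
In particular $\limsup\|\hat C_N-\hat S_N\|\le\varepsilon L^2$. As $\varepsilon$ is arbitrary, both theorems are proved. \qed

\appendix
\section{Technical Lemmas}

It remains to prove \eqref{eq:eig} and \eqref{eq:quad}. We keep the notation \eqref{eq:z}, and use only that the $v_i$ are deterministic and satisfy \eqref{eq:weights}. Two standard facts are needed.
\begin{itemize}
\item[(F1)] There is an absolute constant $C_0$ such that a $k\times n$ matrix with $k\le n$ and independent $\mathcal{CN}(0,1)$ entries has norm at most $C_0\sqrt n$ with probability at least $1-4e^{-n}$. (Apply \cite[Theorem 4.4.5]{vershynin} to the real and imaginary parts.)
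\item[(F2)] There is an absolute constant $C_1$ such that, for $\xi\sim\mathcal{CN}(0,I_N)$ and deterministic $Y\in\mathbb C^{N\times N}$, $\mathbb E|\xi^*Y\xi-\tr Y|^8\le C_1N^4\|Y\|^8$. (See \cite[Lemma 2.7]{bs}.)
\end{itemize}
We may assume $K\le N$, after replacing $s_i$ by its coordinates in an orthonormal basis of $(\ker A_N)^\perp$. Enlarging the probability space, let $r_1,\dots,r_n$ be independent copies of $\|\xi\|$, independent of everything else. Then $\tilde w_i=r_iw_i/\sqrt N$ has law $\mathcal{CN}(0,I_N)$. By (F2) with $Y=I_N$, Markov's inequality, a union bound and the Borel--Cantelli lemma,
\begin{equation}\label{eq:radius}
\max_i\big|r_i/\sqrt N-1\big|\asto0.
\end{equation}

The lower bound in the next lemma comes from the classical combination of a small ball estimate with a net \cite{lprt}. Small ball estimates serve the same purpose in \cite{rkn}.

\begin{lemma}\label{lem:eig}
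There are constants $L,\sigma>0$ such that \eqref{eq:eig} holds almost surely for all large $n$.
\end{lemma}

\begin{proof}
We have $[z_1\cdots z_n]=A_N[s_1\cdots s_n]D_1+[\tilde w_1\cdots\tilde w_n]D_2$, where $D_1$ and $D_2$ are diagonal with entries $\sqrt{v_i}$ and $\sqrt{v_i\tau_iN}/r_i$. The upper bound, with some constant $L\ge1$, follows from \eqref{eq:weights}, \eqref{eq:radius} and (F1).

For the lower bound, fix $j$ and let $V$ be the matrix with columns $z_i$, $i\in G\setminus\{j\}$. It has $k\ge pn$ columns. For a unit vector $a$, the variable $w_i^*a$ has the density $\frac{N-1}{\pi N}(1-|\zeta|^2/N)^{N-2}\le1/\pi$ on the disc $|\zeta|^2<N$. Conditioning on $s_i$, we see that $z_i^*a$ has density at most $1/(\pi\mu)$ for $i\in G$. The coordinates of $V^*a$ are independent, and a ball of radius $r$ in $\mathbb C^k$ has volume $\pi^kr^{2k}/k!$. Hence, for $\sigma\in(0,1)$,
$$
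\mathbb P\big[\|V^*a\|\le2\sigma\sqrt n\big]\le\sigma^{2k}\frac{(4n/\mu)^k}{k!}\le\sigma^{2pn}e^{4n/\mu}.
$$
The unit sphere of $\mathbb C^N$ has a $(\sigma/L)$-net with at most $(3L/\sigma)^{2N}$ points \cite[Corollary 4.2.13]{vershynin}. The probability that $\|V^*a\|\le2\sigma\sqrt n$ for some $j$ and some $a$ in the net is thus at most
$$
n\big(9L^2e^{4/\mu}\sigma^{2(p-c_+)}\big)^n.
$$
Since $p>c_+$, this is summable for a small enough constant $\sigma$. Outside this event, and when $\|V\|\le L\sqrt n$, approximation by the net gives $\|V^*a\|\ge\sigma\sqrt n$ for every unit vector $a$. The Borel--Cantelli lemma concludes.
\end{proof}

\begin{lemma}\label{lem:quad}
The convergence \eqref{eq:quad} holds almost surely.
\end{lemma}

\begin{proof}
Let $P_k$ be the projection onto the first $k$ vectors of the eigenbasis. A matrix $X\in\mathcal M$ with diagonal $(x_k)$ equals $x_NP_N+\sum_{k<N}(x_k-x_{k+1})P_k$, and the absolute values of these coefficients add up to at most $2$. It is therefore enough to treat $X=P_1,\dots,P_N$.

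The vector $\tilde z_i=\sqrt{v_i}(A_Ns_i+\sqrt{\tau_i}\tilde w_i)$ has the law of $\Omega_i^{1/2}\xi$ and is independent of $Q_i$ (set $Q_i=0$ when the inverse does not exist). Applying (F2) conditionally on $Q_i$ gives, for each $\varepsilon>0$,
$$
\mathbb P\big[|\tilde z_i^*P_kQ_i\tilde z_i-\tr P_kQ_i\Omega_i|>\varepsilon n\|Q_i\|\big]=O(n^{-4}).
$$
There are at most $n^2$ pairs $(i,k)$, and eventually $\max_i\|Q_i\|\le\sigma^{-2}$ by Lemma \ref{lem:eig}. By the Borel--Cantelli lemma, almost surely,
$$
\tilde z_i^*P_kQ_i\tilde z_i=\tr P_kQ_i\Omega_i+o(n).
$$
On the left, replacing $\tilde z_i$ by $z_i$ costs $o(n)$, because $\|z_i\|\le L\sqrt n$ and $\|\tilde z_i-z_i\|=\sqrt{v_i\tau_i}\,|r_i-\sqrt N|=o(\sqrt n)$ by \eqref{eq:weights} and \eqref{eq:radius}. On the right, replacing $Q_i$ by $Q$ costs $O(1)$, because $Q_i-Q$ has rank at most one and norm at most $\sigma^{-2}$.
\end{proof}

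\end{document}
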